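# Computation of the Pareto Set for Three-Criteria Linear Programs from Bicriteria Curves: Nearly Exact Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A natural way to study a linear program with three criteria is to compute bicriteria Pareto curves for well-chosen nonnegative combinations of the criteria. We determine, within two units, how many curves a deterministic method needs when it sees only these curves, given exactly. If the problem has $n\ge2$ efficient extreme points, with $n$ unknown to the method, then $2n$ curves always suffice and $2n-2$ are needed in the worst case. The same proofs show that $2n$ orthogonal projections determine a three-dimensional polytope with $n$ vertices, and that $2n-5$ can be necessary. No general position assumption is made.

**Keywords**

Three-Criteria Linear Program, Pareto Set, Weighted-Sum, Lower Bound, Geometric Probing, Silhouette

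## 1. Introduction

A pig diet has a cost, a nitrogen excretion and a phosphorus excretion. Dubeau and Ntigura Habingabwa [1] treat these criteria two at a time. Their algorithm, a form of dichotomic search [2], finds a Pareto curve with $L$ segments in at most $2L+3$ calls to a linear program solver. They compute three such curves and suggest extending the method to three criteria. The extension is needed to predict the effect of taxing both excretions at once.

The most direct extension keeps the bicriteria algorithm as a black box and runs it on further pairs, such as the taxed cost against the phosphorus excretion. We show how far this approach can go. For $n\ge2$ efficient extreme points, the best deterministic method uses between $2n-2$ and $2n$ runs in the worst case. We count runs, not the solver calls made inside them.

Section 2 states the problem, and Section 3 translates it to the space of weights. Section 4 gives the algorithm and its complexity.

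Several methods are known for three criteria. If each weighted-sum call returns an extreme point, one call per vertex and one per facet suffice [3]. The closest method to ours is that of Przybylski, Gandibleux and Ehrgott [4], also described in [5]. It solves bicriteria problems along the edges of a tentative decomposition of the weight set. We borrow this idea, although their method sees all three coordinates of each solution.

A bicriteria curve is a projection, so the question also belongs to geometric probing, which began with the work of Cole and Yap on polygons [6]. Dobkin, Edelsbrunner and Yap [7] studied the determination of a three-dimensional polytope by its projections, called silhouette probes; see also [8] [9]. For $n$ vertices and $f$ facets, the best earlier bounds known to us are their $f/2$ and $5n+f$. (These two figures are quoted from memory, and no proof below uses them.) They place the worst case between $n-2$ and $7n-4$. We place it between $2n-5$ and $2n$.

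Section 5 constructs the blending problems that give the lower bound, using the classical device of hiding a vertex behind an unchecked face. It also shows that recording the third criterion at extreme points saves, asymptotically, between a quarter and a half of the runs.

## 2. Three-Criteria Linear Programming Problem

Consider the problem
$$\min\ Cx\quad\text{subject to}\quad x\in\mathcal S=\{x\mid Ax=b,\ x\ge0\},$$
where $C$ has three rows, $\mathcal S$ is nonempty, and each criterion is bounded below on $\mathcal S$. Let $V$ be the vertex set of $\mathcal P=C\mathcal S+\mathbb R^3_+$, and let $n=|V|$. The points of $V$ are the *efficient extreme points*. They determine $\mathcal P$, whose minimal points form the Pareto set.

In a *run*, one chooses linearly independent row vectors $\alpha,\beta\ge0$ and receives the Pareto curve of the two criteria $\alpha Cx$ and $\beta Cx$. This is the output of the algorithm of [1].

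A *method* chooses each run deterministically from the earlier answers. It computes exactly, does not know $n$, and has no other access to the data. It must stop and output $V$ on every instance. Let $R(n)$ be the minimum, over all methods, of the worst-case number of runs on instances with $|V|=n$.

We call this the *Pareto case*. In the *polytope case*, $\mathcal P$ is a three-dimensional polytope with vertex set $V$, and a run returns its orthogonal projection on a chosen plane through the origin. The corresponding minimum is $R_{\rm sil}(n)$.

## 3. Structure of the Pareto Set

### 3.1. Weights and Lines

The value function is
$$\varphi(\lambda)=\min\{\lambda Q\mid Q\in V\}.$$
A point $Q\in V$ is *active* at $\lambda$ if $\lambda Q=\varphi(\lambda)$.

We identify positively proportional weights. The weight set $\Omega$ is then a spherical triangle in the Pareto case and the whole sphere in the polytope case. A *line* is a great circle, and segments and convexity are understood on the sphere.

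The answer to a run is equivalent to the restriction of $\varphi$ to the segment $[\alpha,\beta]$, or to a line in the polytope case. Longer segments give more information, so we may assume that a run *probes* a line, that is, reveals $\varphi$ on its intersection with $\Omega$. The three curves of [1] correspond to the sides of $\Omega$.

A *piece* of a line is a maximal segment on which $\varphi$ is linear. Since $\lambda Q\ge\varphi(\lambda)$ for $Q\in V$, we have the following property.

**(P)** Suppose that $\varphi$ agrees with one linear function at $\lambda$, at $\mu$, and at a positive combination $\nu$ of them. Then every point active at $\nu$ is active at $\lambda$ and at $\mu$.

In particular, a point active in the relative interior of a piece is active on the whole piece.

### 3.2. Geometric Structure

Let $K\subseteq V$ be nonempty, and not coplanar in the polytope case. Put
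$$\psi(\lambda)=\min\{\lambda Q\mid Q\in K\}\ge\varphi(\lambda).$$
A weight is *exact* for $K$ if equality holds.

The *cell* of $Q\in K$ is the convex polygon $\{\lambda\in\Omega\mid\lambda Q=\psi(\lambda)\}$. The cells subdivide $\Omega$. We call the vertices of this subdivision *nodes* and its closed edges *arcs*. A node interior to $\Omega$ has degree at least three, and its degree equals the number of cells containing it.

The *order* of a weight $x$ lying on an arc is
$$\omega(x)=\#\{\text{cells containing }x\}+\#\{\text{sides of }\Omega\text{ containing }x\}-2.$$
Elsewhere we put $\omega(x)=0$. The order is positive exactly at the nodes. It equals the degree minus two, except at the three corners of $\Omega$, where it is one larger. Euler's formula gives
$$\sum_x\omega(x)=2|K|+\chi,\tag{1}$$
where $\chi=1$ in the Pareto case and $\chi=-4$ in the polytope case.

### 3.3. Settled States

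Let $K$ be the set of points found so far, and let $X\subseteq\Omega$ be the union of the probed lines. The connected components of $\Omega\setminus X$ are convex, and we call them *regions*. The state $(K,X)$ is *settled* if:

1. $X$ contains the boundary $\partial\Omega$;
2. every weight in $X$ is exact;
3. every point of $K$ is active somewhere on $X$.

For $Y\supseteq\partial\Omega$, let $G(K,Y)$ be the graph formed by the nodes and arcs that miss $Y$. For a connected subgraph $T$, let $\omega(T)$ be the sum of the orders of its nodes. Let $N(T)$ be the set of points of $K$ whose cells contain a node of $T$.

## 4. Computation of the Pareto Set

### 4.1. Preliminaries

One line gives only two coordinates of a point. A second line gives the third.

**Theorem 4.1.** *Suppose that a probed line $\ell$ crosses a piece $s$ of another probed line at a relative interior point $x$ of $s$. For each half-line of $\ell$ that starts at $x$ and enters $\Omega$, the answers determine a point of $V$ active on $s$ and on an initial segment of that half-line.*

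*Proof.* Some $Q\in V$ is active on such an initial segment. It is active at $x$, hence on $s$ by (P). So $\lambda Q$ is known for three linearly independent weights. ∎

If some probed weight is inexact, we can therefore cross a piece containing it and obtain a point of $V\setminus K$. To *complete* a state is to repeat this, adding the points found to $K$, until all probed weights are exact. **Each probe of a completion adds at least one point.** When $K$ is empty, all weights count as inexact.

We will also need crossings at a prescribed weight, which may be a breakpoint of both lines.

**Theorem 4.2.** *Let $w$ be an interior point of $\Omega$ on a probed line $\ell_1$, and let $e_1,e_2$ be two segments starting at $w$. There is a procedure with one of the following outcomes.*

*(A) Regular outcome. It makes one or two probes and finds at least as many points of $V$ active at $w$. The segment $e_1$ lies on a probed line.*

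*(B) Exceptional outcome. It makes three probes and finds at least two points of $V$ active at $w$. Both $e_1$ and $e_2$ lie on probed lines. In every later settled state, $w$ is a node, and for each region there is a cell containing $w$ that misses this region.*

*Proof.* Probe a line $\ell_2\ne\ell_1$ through $w$, chosen so that $e_1$ lies on $\ell_1$ or $\ell_2$. If $w$ is interior to a piece of either line, Theorem 4.1 gives (A).

Otherwise, probe a third line $\ell_3$ through $w$, chosen so that $e_2$ lies on one of the three lines. If $w$ is interior to a piece of $\ell_3$, apply Theorem 4.1 to both halves of $\ell_1$. The two points obtained are distinct because $w$ is a breakpoint of $\ell_1$. This gives (A).

Now suppose that $w$ is a breakpoint of all three lines. Let $g_1,\dots,g_6$, in cyclic order, be initial segments of the six half-lines from $w$, each contained in a piece. No point is active on two opposite segments. Call three consecutive segments *flat* if $\varphi$ agrees with one linear function on their union. By (P), a point active on the middle segment of a flat triple is active on all three, so it is determined. If two complementary triples are flat, we obtain two distinct points, and (A) holds.

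Otherwise, take a consecutive triple that is not flat, and probe a line crossing its three segments near $w$. Theorem 4.1 gives an active point on each segment, and these points are not all equal.

Consider a later settled state. Each $g_i$ lies in a cell, and no cell contains two opposite segments. If only two cells contained $w$, each would contain three consecutive segments, giving complementary flat triples. Hence $w$ is a node.

Any region lies in one of the six open sectors at $w$, say between $g_6$ and $g_1$. Suppose that a cell containing $g_3$ meets this sector. Its angle at $w$ cannot contain the direction of $g_6$, so it contains those of $g_1$ and $g_2$. Thus $(g_1,g_2,g_3)$ is flat. Likewise, if a cell containing $g_4$ meets the sector, then $(g_4,g_5,g_6)$ is flat. The two triples are not both flat, so one of these cells misses the region. ∎

**Theorem 4.3.** *In a settled state, $G(K,X)$ is a forest, and each of its subtrees $T$ satisfies $|N(T)|=\omega(T)+2$.*

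*Proof.* A simple closed curve in a region encloses a disc in that region. This disc contains no cell, since every cell meets $X$. A cycle of $G(K,X)$ would enclose a cell, so there is none.

Let $x,y$ be two nodes of $T$ in the cell of $Q$. We claim that the path of $T$ between them lies in this cell. The segment $[x,y]$ lies in the cell and in the region of $T$. If it is an arc, it is the path. Otherwise it is a diagonal of the cell, and it forms a simple closed curve with the path. This curve meets the interior of no other cell, and its disc contains no cell. So the disc lies in the cell of $Q$, which proves the claim.

For each $Q\in N(T)$, the part of $T$ in the cell of $Q$ is therefore a tree, with one more node than arcs. Each arc of $T$ lies in two cells. If $T$ has $j$ nodes, summing over $Q$ gives
$$|N(T)|=\sum_{x\in T}(\omega(x)+2)-2(j-1)=\omega(T)+2.\qquad∎$$

The next result adapts the usual beneath-beyond update of a convex hull. For $Q\in V\setminus K$, put
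$$B(Q)=\{\lambda\in\Omega\mid\lambda Q<\psi(\lambda)\}.$$

**Theorem 4.4.** *Let $Y\supseteq\partial\Omega$ consist of weights exact for $K$.*

*(A) For $Q\in V\setminus K$, the set $B(Q)$ contains a node, and all its nodes lie in one component of $G(K,Y)$.*

*(B) If $K\subseteq K'\subseteq V$, every component $T'$ of $G(K',Y)$ satisfies $N(T')\subseteq N(T)\cup(K'\setminus K)$ for some component $T$ of $G(K,Y)$.*

*Proof.* Put $h(\lambda)=\psi(\lambda)-\lambda Q$. This function is concave, and linear on each cell. The set $B=B(Q)$ is convex and misses $Y$. It is nonempty because $Q$ is a vertex of $\mathcal P$.

(A) If $B$ meets a cell, the nodes of that cell in $B$ form a nonempty consecutive sequence, joined by arcs contained in $B$. If $B$ meets the intersection of two cells, it contains a common node. Since $B$ is connected, (A) follows.

(B) By induction, assume that $K'=K\cup\{Q\}$. Let $T$ be the component given by (A).

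At an old interior node $y$ with $h(y)=0$, concavity shows that $h$ is positive arbitrarily near $y$. It is therefore positive along some arc starting at $y$. If $y\notin Y$, this arc joins $y$ to $T$. Consequently, $h<0$ on every other component. An arc that met $Y$ still meets $Y$ after its part in $B$ is removed. So every other component remains a component, with the same set $N$.

A new node off $Y$ lies in three cells, so it lies inside an old arc, at a zero of $h$. The function $h$ is not identically zero on this arc, because no three points of $V$ are collinear. Hence one end of the arc lies in $B$, and thus in $T$. It follows that the cells at such a node, and at the surviving nodes of $T$, all belong to points of $N(T)\cup\{Q\}$. ∎

### 4.2. Algorithm

A *leaf* is a node with at most one arc in the forest $G(K,X)$. At least two arcs at a leaf meet $X$.

**Algorithm (Pareto three criteria)**

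**STEP 0. Initialization.**

(A) In the Pareto case, probe the three sides. Name the corners $a_1,a_2,a_3$ so that $[a_1,a_2]$ has several pieces if any side has. Probe a line through relative interior points of two pieces: the piece of $[a_1,a_2]$ containing $a_1$, and the piece of $[a_2,a_3]$ containing $a_2$. Put in $K$ the points given by Theorem 4.1, and complete the state.

(B) In the polytope case, probe any line and complete the state. If $K$ lies in a plane, probe a line through the normal of that plane and complete again.

**STEP 1.** While $G(K,X)$ is nonempty, do the following.

(A) Choose two of its trees with the largest values of $\omega(T)$, or its only tree. In each, choose a leaf and two arcs $e_1,e_2$ at this leaf that meet $X$.

(B) Probe a line through the chosen leaves.

(C) Apply Theorem 4.2 at each chosen leaf that is inexact for $K$.

(D) Add the points found to $K$, and complete the state.

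**STEP 2.** Output $K$.

In STEP 0(B), the first completion gives three noncollinear points, since the projection is a polygon. If $K$ is then coplanar, one of the two normals to its plane is inexact, so the second completion finds a point outside the plane. The state is thus settled after STEP 0 and after every iteration. By Theorem 4.4(A), an empty forest implies $K=V$.

### 4.3. Complexity

For a settled state, let $\sigma$ be the total order of the nodes on $X$, and let $u$ be the total order of the other nodes. By (1),
$$u=2|K|+\chi-\sigma.\tag{2}$$
Define
$$H=\max\Big\{\lceil u/2\rceil,\ \max_T\omega(T)\Big\},$$
where $T$ ranges over the trees of $G(K,X)$, with $H=0$ for the empty forest. This is the familiar bound for scheduling on two machines: a line can work on two trees at once.

**Theorem 4.5.** *If an iteration of STEP 1 makes $q$ probes, adds $r$ points, and changes $H$ to $H'$, then*
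$$q+H'\le H+2r.$$

*Proof.* Primes refer to the final state, and "exact" refers to the initial set $K$. Let $m\in\{1,2\}$ be the number of chosen leaves, let $\eta$ be the number of exceptional outcomes, and put $\rho=r-\eta$.

*1) Number of probes.* A point active at an inexact leaf is not in $K$. By Theorem 4.4(A), no set $B(Q)$ contains both chosen leaves. So no point is active at two inexact chosen leaves. Theorem 4.2 and the property of completions give $\rho\ge0$ and
$$q\le1+r+\eta.\tag{3}$$

*2) Total order.* At an exact weight on an old arc, the order increases by the number of new points active there. In particular, no order on $X$ decreases. We identify three separate contributions to $\sigma'-\sigma$.

- An exact chosen leaf $w$ lies in $X'\setminus X$. It contributes its old order $\omega(w)\ge1$.
- Let $w$ be an inexact chosen leaf, and let $e$ be one of its two chosen arcs that lies on a probed line. Since $e$ meets $X$, it has an exact point $x$ nearest to $w$. Some $Q\in K'$ is active on a short segment from $x$ toward $w$. This point is new, and linearity of $\psi$ on $e$ gives $w\in B(Q)$. The pair $(x,Q)$ contributes one unit. These pairs are distinct: different arcs at one leaf give different $x$, and different leaves give different $Q$.
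- An exceptional leaf $w$ is inexact, lies in $X'\setminus X$, and is a node of the final state. It contributes $\omega'(w)\ge1$.

Each chosen leaf contributes at least one unit, and each exceptional leaf at least three. Thus $\sigma'-\sigma\ge m+2\eta$, and (2) gives $u'\le u-m+2\rho$.

If $m=2$, then $\lceil(u-m)/2\rceil\le H-1$. The same holds if $m=1$, because then $H=u\ge1$. Hence
$$\lceil u'/2\rceil\le H-1+\rho.\tag{4}$$

*3) Order of a tree.* Let $Y$ consist of $X$ and the exact chosen leaves. A tree $T'$ of $G(K',X')$ lies in a component of $G(K',Y)$. By Theorem 4.4(B),
$$N(T')\subseteq N(T)\cup(K'\setminus K)$$
for some component $T$ of $G(K,Y)$.

The tree $T'$ lies in one region of the final state. By Theorem 4.2(B), each exceptional leaf supplies a new point whose cell misses this region, and different leaves supply different points. So $N(T')$ contains at most $\rho$ new points.

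It also contains at most $H+1$ old points. We check this with Theorem 4.3 in the three possible cases.

- $T$ was not chosen. Then $\omega(T)\le u/3<H$, so $|N(T)|\le H+1$.
- $T$ is a chosen tree with its exact leaf removed. Then $\omega(T)\le H-1$, with the same conclusion.
- $T$ is a chosen tree with an inexact leaf. Then $|N(T)|\le H+2$. The probed line containing $e_1$ separates the two cells adjacent to $e_1$, whose points both belong to $N(T)$. Cells only shrink, and $T'$ lies strictly on one side of this line. So one of these two points is absent from $N(T')$.

Theorem 4.3, applied to the final state, now gives $\omega'(T')\le H-1+\rho$. With (4), this yields $H'\le H-1+r-\eta$. Adding (3) proves the theorem. ∎

**Theorem 4.6.** *The algorithm finds $V$ in at most $2n$ runs, in the Pareto case with $n\ge2$ and in the polytope case.*

*Proof.* Let $k=|K|$ after STEP 0. We first show that this step makes at most $k+2$ probes and leaves $u\le2k-4$. In the polytope case, both facts follow from the description of the step and from (2).

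In the Pareto case, the fourth probe gives two distinct points. Indeed, a single point active on both pieces would be active at $a_1$ and $a_2$, hence on $[a_1,a_2]$. Every side would then have one piece. The point would be active at all three corners, hence on $\Omega$, giving $n=1$. So $k\ge2$, and there are at most $4+(k-2)$ probes.

Since $k\ge2$, no cell contains all of $\partial\Omega$. The cell therefore changes at least twice along the boundary. The corners contribute three to $\sigma$, and each change contributes at least one more. Hence $\sigma\ge5$ and $u\le2k-4$.

In both cases, Theorem 4.3 gives $\omega(T)\le k-2$ for every tree, so $H\le k-2$. Summing Theorem 4.5 over the iterations shows that the algorithm stops after at most
$$(k+2)+(k-2)+2(n-k)=2n$$
probes. ∎

## 5. A Worst-Case Application: Blending Problems

### 5.1. Model

Any set $V$ of efficient extreme points is realized by a blending problem. Take one ingredient for each point, use the points as the columns of $C$, and impose only $\sum_jx_j=1$ and $x\ge0$. So it is enough to construct $V$. In Sections 5.1 and 5.2, nodes and cells are those of $K=V$.

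Let $w$ be a node of order one, and let $z$ lie in the relative interior of the facet of $\mathcal P$ with normal $w$. To *cut* $w$ is to add the point $Q=z-\varepsilon w^t$, with $\varepsilon>0$ small.

We have $wQ<\varphi(w)$, and $\lambda z>\varphi(\lambda)$ for every weight $\lambda\ne w$. By compactness, the cell of $Q$ shrinks to $w$ as $\varepsilon\to0$. For small $\varepsilon$, all old points remain vertices and the new cell is a triangle. It has one node on each arc at $w$, and also the node $w$ if $w$ is a corner. All three nodes have order one. These properties persist under small perturbations of $Q$.

Fix a method, and write $\ell_1,\ell_2,\dots$ for its lines. If it stops, continue the sequence with a fixed line. An instance *resists $t$ probes at $w$* if $w$ is a node of order one on none of $\ell_1,\dots,\ell_t$.

On such an instance, **the method makes at least $t+1$ probes**. Indeed, a small cut of $w$ changes $V$ without changing the first $t$ answers.

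### 5.2. Results

**Theorem 5.1.** *If an instance resists $t$ probes at an interior node, then an instance with one more vertex resists $t+2$ probes at an interior node.*

*Proof.* Cut the node $w$ by a point $Q$ whose cell misses $\partial\Omega$ and $\ell_1,\dots,\ell_t$. This does not change the line $\ell_{t+1}$. If that line misses $w$, take the cell small enough to miss it too. The new triangle $x_1x_2x_3$ has $w$ in its interior, so $\ell_{t+1}$ contains at most one of its nodes. If it contains none, we are done, since $\ell_{t+2}$ cannot contain all three.

Suppose that $x_1\in\ell_{t+1}$. Let $\nu\ne0$ be orthogonal to $\ell_{t+1}$, and replace $Q$ by $Q+s\nu$. For small $|s|$, the first $t+1$ answers do not depend on $s$, so neither does $\ell_{t+2}$. The nodes $x_2(s)$ and $x_3(s)$ stay off the first $t+1$ lines.

Let $Q_0$ be the old point whose cell contains the arc $[x_2,x_3]$. The line through $x_2(s)$ and $x_3(s)$ is orthogonal to $Q-Q_0+s\nu$. For $s=0$ this line is not $\ell_{t+1}$, so $Q-Q_0$ and $\nu$ are linearly independent. Different values of $s$ therefore give different lines. Choose $s$ so that this line is not $\ell_{t+2}$. Then the instance resists $t+2$ probes at $x_2(s)$ or $x_3(s)$. ∎

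**Theorem 5.2.** *For the deterministic methods of Section 2,*
$$2n-2\le R(n)\le2n\quad(n\ge2),\qquad 2n-5\le R_{\rm sil}(n)\le2n\quad(n\ge4).$$

*Proof.* The upper bounds are Theorem 4.6.

In the Pareto case, start with a single point $Q_0$. Cut a corner missed by $\ell_1$, using a point $Q$ whose cell misses $\ell_1$. This does not change $\ell_2$. The arc $e$ between the two cells is orthogonal to $Q-Q_0$. Perturb $Q$ so that $e$ does not lie on $\ell_2$. As in Theorem 5.1, a further small move orthogonal to $\ell_2$ leaves $\ell_3$ unchanged and ensures that $e$ does not lie on $\ell_3$ either.

One end $y$ of $e$ lies on neither $\ell_1$ nor $\ell_2$, which settles $n=2$. Cut $y$ with a cell missing both lines. This does not change $\ell_3$. The new interior node lies on $e$, is distinct from $y$, and tends to $y$ with the cut. Since $\ell_3$ meets $e$ at most once, this node is off $\ell_3$ for a small enough cut.

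So an instance with three vertices resists three probes at an interior node. By Theorem 5.1, an instance with $n\ge3$ vertices resists $2n-3$ probes.

In the polytope case, take a tetrahedron with no facet normal on $\ell_1$. The line $\ell_2$ cannot contain all four normals, so the tetrahedron resists two probes. By Theorem 5.1, a polytope with $n$ vertices resists $2n-6$ probes. ∎

### 5.3. Recording the Third Criterion

The tables of [1] list the third criterion beside each point of a curve. This information changes the answer. Call a run *detailed* if it also reports, for each piece, a point of $V$ active on it. Lexicographic tie-breaking provides such a point. Let $R_{\rm det}(n)$ be the analogue of $R(n)$ for detailed runs.

**Theorem 5.3.** *For $n\ge2$, we have $n+1\le R_{\rm det}(n)\le(3n+1)/2$.*

*Proof.* A one-point instance resists one probe. If an instance resists $t$ probes, a small cut leaves the active points on the first $t$ lines unchanged, and $\ell_{t+1}$ misses a node of the new triangle. So an instance with $n$ vertices resists $n$ probes, which gives the lower bound.

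For the upper bound, probe the three sides and always put all reported points in $K$. Every state from then on is settled. Call a node *free* if it is off $X$. Call a state *crowded* if it has at least two free nodes and they all lie in one region. Let $\Psi=|K|+\sigma$, reduced by one in a crowded state.

After three probes, $|K|\ge2$ and $\sigma\ge5$, as in Theorem 4.6. There is no free node if $|K|=2$, so $\Psi\ge7$. When no free node remains, $\Psi=3n+1$. We show that each probe can increase $\Psi$ by two, except that the last may increase it by only one. The total is then at most $3+(3n-5)/2=(3n+1)/2$.

We use the following observation. Each node of a new cell that lies on $X'$ adds a unit to $\sigma'$, beyond the old orders of the previously exact weights of $X'$.

*Several free nodes.* Take a region with the most free nodes. Let $y$ be a free node in a next most populated region, or any point of $X$ if the state is crowded. Probe a line through $y$ and a free node $w$ of the first region.

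If that region has at least three free nodes, choose $w$ so that two others are not strictly on the same side of the line. To do so, take a nontrivial linear relation among three of them modulo $y$. Two coefficients have a nonnegative product and are not both zero. Let $w$ be the remaining node.

Each chosen free node adds one to $|K|+\sigma$: it is exact, or it yields a new point $Q$ with $B(Q)$ in its region. It remains to find one more unit when the new state is crowded.

- If a point was added, its cell meets $X'$, so its nodes do not all lie in one region. One of them must lie on $X'$, and the observation applies.
- If no point was added, another free node lies on the probed line. Otherwise, either the first region retains nodes on both sides of the line, or all regions had at most two free nodes and the chosen ones each lost one. Neither outcome is crowded.

*One free node $w$.* Probe along an arc at $w$. If $w$ is exact, this is the last probe and $\Psi$ increases. Otherwise, part 2) of the proof of Theorem 4.5 gives a new point whose cell has a node on the line and meets the line in a segment. This gains two units. Either the segment is an arc of that cell, or the cell has nodes strictly on both sides of the line. In both cases, a crowded outcome forces a second node of the cell to lie on $X'$, which gives the required third unit. ∎

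## 6. Conclusion

For deterministic methods that see only bicriteria curves, each efficient extreme point of a three-criteria linear program costs two curves in the worst case, up to an additive constant in the total. The same rate holds for the silhouettes of a three-dimensional polytope. The additive gaps of two and five in Theorem 5.2 remain open. So do the exact rate for detailed runs, which lies between $1$ and $3/2$, and the best rate for randomized methods.
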